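# On the coordinate dependence of the accelerated Barzilai–Borwein method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Dai, Liu and Zhang accelerate the Barzilai–Borwein (BB) method with a stepsize defined through a linear system. Their algorithms replace that system by a componentwise formula, which is exact for diagonal Hessians. We ask what the formula computes for other Hessians. We find the exact range of its basic stepsize over orthonormal coordinate systems, and show that 9 is the critical condition number for positivity. We then prove that their method ANGR2, run without line search, converges on all strongly convex quadratics if and only if its parameters prevent the new stepsize from ever being used. For all other parameters it can diverge at an arbitrarily large geometric rate in dimension four. For the parameters of their unconstrained benchmarks, this happens on an open set of problems and starting points. Finally, in random coordinates of high dimension $n$, negative steps do not occur during the first $o(n)$ iterations, with probability tending to one. There the new stepsize asymptotically reduces to the smaller of a short BB stepsize and the stepsize taken three iterations earlier.

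## 1 Introduction

Gradient methods minimize the quadratic function $f(x)=\frac12x^TAx-b^Tx$ by the iteration $x_{k+1}=x_k-\alpha_kg_k$, where $g_k=\nabla f(x_k)$. Thus
$$g_{k+1}=(I-\alpha_kA)g_k.\tag{1}$$
Here $A$ is symmetric with eigenvalues $0<\lambda_1\le\dots\le\lambda_n$, and $\kappa=\lambda_n/\lambda_1$. Write
$$SD(g)=\frac{g^Tg}{g^TAg},\qquad MG(g)=\frac{g^TAg}{g^TA^2g},\qquad \chi(g)=\frac{MG(g)}{SD(g)}=\cos^2\angle(g,Ag).$$

Barzilai and Borwein [1] introduced the stepsizes $\alpha_k^{BB1}=SD(g_{k-1})$ and $\alpha_k^{BB2}=MG(g_{k-1})$. Their method converges on every such quadratic [11], and does so $R$-linearly [5]. Li and Sun [10] obtained the factor $1-1/\kappa$, and Yang and Yuan [14] the sharp asymptotic factor $(\kappa-1)/(\kappa+1)$. Li, Jiang and Hong [9] found open sets of quadratics on which convergence is only linear. For nonquadratic functions the method can cycle [3].

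Huang, Dai, Liu and Zhang [8] gave the BB method finite termination in two dimensions by means of the solution $q_k$ of $(I-\alpha_{k-1}A)q_k=g_{k-1}$. To avoid solving this system, they compute
$$q_k^{(i)}=(g_{k-1}^{(i)})^2/g_k^{(i)},\qquad\text{with } q_k^{(i)}=0\text{ if }g_k^{(i)}=0,\tag{2}$$
and evaluate their stepsizes without further matrix-vector products [8, Remarks 1 and 2]. Their formulas can be written as
$$\hat\alpha_k=\alpha_{k-1}\frac{q_k^T(q_k-g_{k-1})}{\|q_k-g_{k-1}\|^2},\qquad 
\tilde\alpha_k=\frac{2}{a+a'+\sqrt{(a-a')^2+4\varrho_k^2aa'}},\tag{3}$$
where $a=1/\hat\alpha_{k-1}$, $a'=1/MG(g_k)$ and $\varrho_k=\cos\angle(q_{k-1}-g_{k-2},Ag_k)$. Given $0<\tau_1<1\le\tau_2$, their methods choose among three branches:

- **(L)** If $\chi(g_{k-1})\ge\tau_1$, take $\alpha_k=\alpha_k^{BB1}$.
- **(S)** If $\chi(g_{k-1})<\tau_1$ and $\|g_{k-1}\|<\tau_2\|g_k\|$, take $\alpha_k=\min\{\alpha_k^{BB2},\alpha_{k-1}^{BB2}\}$.
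- **(N)** Otherwise take $\tilde\alpha_k$ (method ANGM), $\tilde\alpha_{k-1}$ (ANGR1), or $\min\{\alpha_k^{BB2},\hat\alpha_{k-2}\}$ (ANGR2).

We take $\alpha_0=SD(g_0)$ and stop if $g_k=0$. When a branch needs history that does not yet exist, either BB stepsize may be used.

The theory in [8] concerns the exact vector $q_k$. With that vector the methods are rotation invariant, and $R$-linear convergence follows from Dai's criterion [4]. Formula (2) is not rotation invariant. It is exact for diagonal matrices, which make up two of the three families of quadratic tests in [8]. Later work [7] noted that the exact stepsize involves the Hessian and designed a different one. To our knowledge, the following question has not been considered:

*What do (2) and (3) compute when $A$ is not diagonal, and do the resulting methods converge?*

In Section 2 we determine the possible values of $\hat\alpha_k$ and show that convergence depends on its sign. In Section 3 we characterize the parameters for which ANGR2 always converges. In Section 4 we identify the stepsizes in random coordinates. Section 5 gives conclusions.

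## 2 Range of the computed stepsize

### 2.1 Motivation

The justification for (2) in [8] is the secant equation
$$q_k^Tg_k=\|g_{k-1}\|^2.\tag{4}$$
It holds unless some component of $g_k$ vanishes while that of $g_{k-1}$ does not. One might hope that (2) carries more information than (4). As far as $\hat\alpha_k$ is concerned, it does not.

**Theorem 1 (Exact range).** *If $\alpha_{k-1}\ne0$ and $q_k$ is any vector satisfying (4), then*
$$\left|\hat\alpha_k-\frac{\alpha_{k-1}+\alpha_k^{BB1}}2\right|\le\frac{\|g_k\|}{2\|g_{k-1}\|}\,\alpha_k^{BB1}.\tag{5}$$
*If $g_{k-1}$ and $g_k$ are linearly independent, every value allowed by (5) is produced by (2) in some orthonormal coordinate system.*

*Proof.* Put $u=g_{k-1}$, $v=g_k$, $\alpha=\alpha_{k-1}$ and $p=q_k-u$. By (1) and (4), $p^Tv=\alpha u^TAu\neq0$. Hence
$$\hat\alpha_k-\alpha=\alpha\frac{u^Tp}{\|p\|^2}=\frac1{u^TAu}\cdot\frac{(u^Tp)(v^Tp)}{\|p\|^2}.$$
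The last factor is a Rayleigh quotient of $(uv^T+vu^T)/2$, so it lies between the numbers $(u^Tv\pm\|u\|\|v\|)/2$. Since $u^Tv/u^TAu=\alpha_k^{BB1}-\alpha$, this gives (5).

For the converse, scale so that $\|v\|=1$, and write $u=\rho v+sw$ with $w\perp v$, $\|w\|=1$ and $s\ne0$. Choose coordinates in which
$$v=(\cos\phi,\sin\phi,0,\dots,0),\qquad w=(-\sin\phi,\cos\phi,0,\dots,0),\qquad 0<\phi<\pi/2.$$
Then (2) gives $w^Tq_k=2\rho s+2s^2\cot2\phi$. As $\phi$ varies, $q_k$ therefore traverses the whole line (4) in $\operatorname{span}\{u,v\}$. Up to sign, $p$ takes every direction in this plane except the one orthogonal to $v$. The Rayleigh quotient is zero in the missing direction, and zero is also attained at $p\perp u$. ∎

**Corollary 1 (Positivity threshold).** *If $\kappa<9$, $0<\alpha_{k-1}\le1/\lambda_1$ and (4) holds, then*
$$0<\frac1{\hat\alpha_k}\le\frac1{\alpha_{k-1}}+\frac{4\lambda_n}{4-(\sqrt\kappa-1)^2}.$$
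*If $\kappa>9$, then $\hat\alpha_k<0$ for $\alpha_{k-1}=1/\lambda_1$, some $g_{k-1}$ and some orthonormal coordinates.*

*Proof.* Keep the notation above, with $\|u\|=1$. Put $m=u^TAu$ and $\delta=u^TA^2u/m-m\geq 0$. Since $(A-\lambda_1I)(\lambda_nI-A)\succeq0$, we have the Shisha–Mond bound [12]
$$\delta\le\lambda_1+\lambda_n-\lambda_1\lambda_n/m-m\le\lambda_1(\sqrt\kappa-1)^2.$$
Equality holds when $u$ combines two extreme eigenvectors and $m=\sqrt{\lambda_1\lambda_n}$.

The endpoints of (5) are $z_\pm=(1+\alpha m\pm\|v\|)/(2m)$, and $z_-z_+=(\alpha/m)(1-\alpha\delta/4)$. So $z_-$ has the sign of $4-\alpha\delta$, which proves both assertions about signs. Finally, if $z_->0$, then
$$\frac1{\hat\alpha_k}\le\frac1{z_-}+\frac1{z_+}=\frac1\alpha+\frac{m+\delta/4}{1-\alpha\delta/4},$$
and $m+\delta\le\lambda_n$. ∎

### 2.2 Convergence with positive stepsizes

If $\hat\alpha_{k-1}>0$, then (3) gives
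$$\max\{a,a'\}\le1/\tilde\alpha_k\le\min\big\{a+a',\ (1+|\varrho_k|)\max\{a,a'\}\big\}.\tag{6}$$
We have no uniform lower bound on the computed stepsizes, which the criterion of [4] requires. We therefore adapt the spectral induction of [5, 10, 11].

**Lemma 1.** *Suppose that $0<\alpha_k\le\max\{SD(g_{k-1}),SD(g_k)\}$ for $0\le k<K$, where $g_{-1}=g_0$. Then, for $k\le K$,*
$$\|g_k\|\le C(\kappa)\,\Pi_k\|g_0\|,\qquad \Pi_k=\prod_{j<k}\Big(1-\lambda_1\min\Big\{\alpha_j,\frac1{2\lambda_n}\Big\}\Big).$$

*Proof.* Let $\|g_0\|=1$ and $\mu_j=(4/3)^j\lambda_1$. Let $P_j$ be the spectral projector of $A$ for $[\mu_j,\mu_{j+1})$. Assume that $\|\sum_{i<j}P_ig_k\|\le C_j\Pi_k$ for all $k\le K$. This holds for $j=0$ with $C_0=0$.

If $\alpha_k\mu_{j+1}\le3/2$, then (1) gives $\|P_jg_{k+1}\|\le(\Pi_{k+1}/\Pi_k)\|P_jg_k\|$.

Otherwise $g_l^TAg_l<\frac89\mu_j\|g_l\|^2$ for some nonnegative $l\in\{k-1,k\}$. At least one ninth of $\|g_l\|^2$ then belongs to eigenvalues below $\mu_j$, so $\|g_l\|\le3C_j\Pi_l$. Each step multiplies the gradient norm by at most $\kappa$, and each factor of $\Pi_k$ is at least $1/2$. Hence $\|g_{k+1}\|\le12\kappa^2C_j\Pi_{k+1}$.

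Induction on $k$ gives $\|P_jg_k\|\le\max\{1,12\kappa^2C_j\}\Pi_k$, which provides $C_{j+1}$. The number of bands depends only on $\kappa$. ∎

**Theorem 2 (Convergence).** *The following hold for ANGM, ANGR1 and ANGR2.*

*(i) If $\tau_2>1$ and every $\hat\alpha$ used by branch (N) before iteration $K$ is positive, then*
$$\|g_k\|\le C(\kappa)\Big(1-\frac{1-1/\tau_2}{2\kappa}\Big)^{\lfloor k/2\rfloor}\|g_0\|,\qquad k\le K.\tag{7}$$

*(ii) If $\tau_2>1$ and branch (N) is modified to take $\alpha_k^{BB2}$ whenever its $\hat\alpha$ is not positive, then (7) holds for all $k$.*

*(iii) If $\kappa<9$ and (4) holds at every iteration, then all $\hat\alpha_k$ are positive and $g_k\to0$, for every $\tau_2\ge1$.*

*Proof.* In (i) and (ii), Lemma 1 applies by (6). Outside branch (N), $\alpha_k\ge1/\lambda_n$. In branch (N),
$$\alpha_{k-1}\lambda_n\|g_{k-1}\|\ge\|g_{k-1}\|-\|g_k\|\ge(1-1/\tau_2)\|g_{k-1}\|.$$
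So one of any two consecutive stepsizes is at least $(1-1/\tau_2)/\lambda_n$, and (7) follows.

In (iii), Corollary 1 and (6) show by induction that $\hat\alpha_k>0$, $0<\alpha_k\le1/\lambda_1$ and $1/\alpha_k=O(k+1)$. Thus Lemma 1 applies and $\Pi_k\to0$. ∎

## 3 Divergence

In this section we show that negative stepsizes can sustain themselves. We construct a cycle of gradient directions and then reach it from the prescribed initialization. Li, Jiang and Hong [9] used this two-part plan for a convergent cycle of the BB method. Our cycle has period three and is obtained without computer assistance.

Suppose that $\tau_2^2(1-\tau_1)<1$, and fix $c\in(0,1)$ such that
$$1-\tau_2^{-2}<c<\tau_1<\frac1{1+c-c^2}.\tag{8}$$
Any $c$ slightly below $\tau_1$ will do, because $1-\tau_1(1+\tau_1-\tau_1^2)=(1-\tau_1)^2(1+\tau_1)>0$. Define $\sigma>1$ by $\sigma+1/\sigma=1+1/c$.

### 3.1 An expanding cycle

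We say that ANGR2 is in the *state* $(y,\beta,\gamma)$ at iteration $k$ if $g_{k-1}$ is a multiple of $y$, $\alpha_{k-1}=1/\beta$ and $\alpha_k=-1/\gamma$. Up to the same factor, the next two gradients are
$$u=(I-A/\beta)y,\qquad v=(I+A/\gamma)u.$$
Call the state *admissible* if
$$\gamma>0,\quad \chi(y)<\tau_1,\quad\|y\|>\tau_2\|u\|,\quad\chi(u)<\tau_1<\chi(v),\quad MG(y)<MG(u).$$
When $v$ has no zero component, define the *return map* by
$$y^+=(I-MG(y)A)v,\qquad\beta^+=\frac1{SD(v)},\qquad\gamma^+=\gamma+\gamma\frac{1-N_1}{N_2-N_1},\tag{9}$$
where
$$N_j=\frac1{\|u\|^2}\sum_i\frac{(u^{(i)})^{j+2}}{(v^{(i)})^j}.$$
By (2) and (3), $\hat\alpha_{k+1}=-1/\gamma^+$. Also $\|v\|>\|u\|$ for $\gamma>0$. So if a state and its image are admissible, iterations $k+1,k+2,k+3$ use branches (S), (L), (N), and the image is the state at iteration $k+3$.

Suppose that $y$ lies in an invariant plane $V$, on which $A$ acts as an operator $B$ with eigenvalues $1$ and $\sigma^2$. For $g\in V$, let $r_g$ be its slope, so that $g$ is parallel to $(1,r_g)$ in an orthonormal eigenbasis of $B$. We use the local coordinates
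$$\zeta=(\log|r_y|,\ \log|r_u|,\ m),\qquad m=m(\gamma)=\log\frac{\gamma+\sigma^2}{\gamma+1}.$$

**Lemma 2 (Expanding cycle).** *Fix $R\in(\frac1{1-c},\frac2{1-c})$. For every small $\gamma_*>0$, one can place $V$ in $\mathbb R^4$ so that (9) has an admissible fixed state $(y_*,\beta_*,\gamma_*)$, with $y_*\in V$ and $1<\beta_*<\sigma^2$, and the following hold.*

*(i) The corresponding vector $v_*$ has no zero component, and $(B^{-1}y_*)^{(1)}\ne0$. The plane $V^\perp$ contains $(1,-1,0,0)$ and a unit vector $z_*$ whose only zero component is the first.*

*(ii) $y_*^+=Gy_*$, where $G\to\infty$ as $\gamma_*\to0$.*

*(iii) As $\gamma_*\to0$, the Jacobian of $\zeta\mapsto\zeta^+$ at the fixed state tends to*
$$J=\begin{pmatrix}-2&1&1\\-2&-1&-1\\0&\frac R{R-1}&2\end{pmatrix}.$$

*Proof.* We first treat the two rotation invariant equations in (9). A step $MG(g)$ multiplies slopes by $-1/(\sigma^2r_g^2)$, and a step $SD(g)$ multiplies them by $-1/r_g^2$. Hence
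$$r_v=e^mr_u,\qquad r_{y^+}=-\frac{r_v}{\sigma^2r_y^2},\qquad r_{u^+}=-\frac{r_{y^+}}{r_v^2}.\tag{10}$$
This gives the first two rows of $J$. For $\gamma=\gamma_*$, the slopes
$$r_y=-r,\qquad r_u=\sigma^{-4}r^{-5},\qquad r_v=\sigma^2r^3,\qquad\text{where } r=(e^m\sigma^{-6})^{1/8},$$
are fixed by (10). They determine $y_*$ and $\beta_*=1/SD(v_*)$.

As $\gamma_*\to0$, these slopes tend to $-\sigma^{-1/2}$, $\sigma^{-3/2}$ and $\sigma^{1/2}$. At the limiting slopes,
$$\chi(y)=\chi(u)=c,\qquad\chi(v)=\frac1{1+c-c^2},\qquad SD(v)=MG(y)=\frac{1+\sigma}{1+\sigma^3}<MG(u).$$
In particular, the step from $y$ to $u$ tends to $MG(y)$, so $\|u\|^2/\|y\|^2\to1-c$. By (8), the state is admissible for small $\gamma_*$. The component along the first eigenvector is multiplied by
$$G=(1-1/\beta_*)(1+1/\gamma_*)(1-MG(y_*)),$$
which proves (ii).

Next we place $V$ so that $\gamma^+=\gamma$. Normalize $\|u\|=1$, and put $\ell=\|(B+\gamma I)u\|$ and $\psi=\angle(u,v)$. As $\gamma_*\to0$, $\ell$ has a positive limit and $\sin^2\psi\to1-c$. Choose orthonormal coordinates $(s_1,s_2)$ in $V$ in which $v$ and $u$ have polar angles $\varphi$ and $\varphi+\psi$. Embed $V$ isometrically by
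$$(s_1,s_2)\mapsto2^{-1/2}(\bar\omega s_1,\ \bar\omega s_1,\ s_2+\omega s_1,\ s_2-\omega s_1),\qquad\bar\omega=\sqrt{1-\omega^2}.$$
Then
$$N_j=\frac{\gamma^j}{\ell^j}\left[\bar\omega^2\frac{\cos^{j+2}(\varphi+\psi)}{\cos^j\varphi}+\frac12\sum_\pm\frac{(\sin(\varphi+\psi)\pm\omega\cos(\varphi+\psi))^{j+2}}{(\sin\varphi\pm\omega\cos\varphi)^j}\right].\tag{11}$$
Define $t\in(0,1)$ by $1+t^2=R(1-c)$, and set $\varphi=\gamma_*\mu$ and $\omega=t\varphi$. Locally uniformly in $\mu>0$,
$$N_1=\frac{\sin^3\psi}{\ell\mu(1-t^2)}+o(1),\qquad N_2=\frac{(1+t^2)\sin^4\psi}{\ell^2\mu^2(1-t^2)^2}+o(1).$$
By the intermediate value theorem, $N_1=1$ for some $\mu=\sin^3\psi/(\ell(1-t^2))+o(1)$. For this choice $N_2\to R>1$, and $\gamma^+=\gamma_*$.

Since $0<t<1$, no component of $v_*$ vanishes. The $s_1$-axis tends to the direction $(1,\sigma^{1/2})$ in the eigenbasis, while $B^{-1}y_*$ tends to the direction $(1,-\sigma^{-5/2})$. These are not orthogonal. Taking $z_*$ parallel to $(0,-2\omega,\bar\omega,-\bar\omega)$ proves (i).

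Finally, freeze the embedding and vary the state. At the fixed state, (9) gives
$$d\gamma^+=d\gamma-\frac{\gamma\,dN_1}{N_2-1}.$$
In (11), the partial derivatives of $N_1$ in $\ell$ and $\psi$ stay bounded, while
$$\gamma\,\partial_\gamma N_1=1,\qquad\gamma\,\partial_\varphi N_1=-\frac{(1+t^2)\sin^3\psi}{\ell\mu^2(1-t^2)^2}+o(1)=-\frac{R\ell}{\sin\psi}+o(1).$$
The angle $\varphi$ depends only on $\log r_v=\log r_u+m$. For fixed $u$, its derivative in $\gamma$ is $\sin\psi/\ell$, because $v$ is parallel to $(B+\gamma I)u$. Hence
$$d\varphi=\frac{\sin\psi}{\ell}\cdot\frac{d\log r_u+dm}{m'(\gamma)}.$$
Since $m'(0)\ne0$, we obtain in the limit
$$dm^+=dm-\frac{dm-R(d\log r_u+dm)}{R-1}=\frac R{R-1}\,d\log r_u+2\,dm.$$
This is the third row of $J$. ∎

The characteristic polynomial of $J$ is
$$z^3+z^2+\varepsilon z+4\varepsilon,\qquad \varepsilon=\frac{2-R}{R-1}.\tag{12}$$
So $J$ is invertible for $R\ne2$. At $\varepsilon=0$ the roots are $0,0,-1$, and the simple root moves as $-1-3\varepsilon+O(\varepsilon^2)$. Thus $J$ has spectral radius below one when $R$ is slightly larger than 2.

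### 3.2 Reaching the cycle

Fix the objects of Lemma 2. Let $A_*$ equal $B$ on $V$ and $\beta_*z_*z_*^T$ on $V^\perp$. This matrix is singular, but (9) is smooth in the state and the matrix near the fixed state and $A_*$.

For a nearby state, scale $y$ so that its component along the first eigenvector of $B$ is 1, and write $y=y_V+\xi$ with $y_V\in V$ and $\xi\in V^\perp$. We describe the state by $(\zeta,\xi)$. From now on, $\zeta$ denotes the coordinates of $(y_V,\beta,\gamma)$ measured from the fixed state.

**Lemma 3 (Entry).** *For each neighborhood $\mathcal A$ of $A_*$ there is a closed ball $Z$ about $0\in\mathbb R^3$ with the following property. For every $\nu>0$ there is a continuous family $(A_\zeta,g_{0,\zeta})_{\zeta\in Z}$ such that:*

*(i) $A_\zeta\in\mathcal A$ is positive definite and equals $B$ on $V$;*

*(ii) ANGR2 uses (L), (L), (L), (N) at $k=1,2,3,4$, with strict inequalities in its tests, and $g_2$ has no zero component;*

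*(iii) its state $(E(\zeta),\xi_0(\zeta))$ at $k=4$ satisfies $\|E(\zeta)-\zeta\|+\|\xi_0(\zeta)\|\le\nu$.*

*Proof.* Let $(y,\beta,\gamma)$ be the state $(\zeta,0)$. For $Z$ small, this state is admissible, $1<\beta<\sigma^2$, and $d=(B^{-1}y)^{(1)}\ne0$. Put $w=(I-B/\beta)^{-1}B^{-1}y$. All estimates below are uniform on $Z$.

By Lemma 2(i), the unit vectors of $V^\perp$ near $z_*$ are parametrized by their first component. For small $\epsilon>0$, choose such a vector $z$ by
$$\beta z^{(1)}+\epsilon(Bw)^{(1)}=-\frac{\epsilon^3d^3}{1/\beta+1/\gamma}.\tag{13}$$
Complete it continuously to an orthonormal basis $z,z'$ of $V^\perp$. For $\delta>0$, define
$$A|_V=B,\quad Az=\beta z,\quad Az'=\delta z',\qquad h=z+\epsilon w,\qquad g_0=z'+\delta^2A^{-1}h.$$
This gives (i) when $Z$, $\epsilon$ and $\delta$ are small.

The left side of (13) is $(Ah)^{(1)}$. Thus $Ah$ has no zero component, and $h^{(1)}=\epsilon d+O(\epsilon^3)$. Since $h\to z_*$ as $\epsilon\to0$,
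$$\frac1{\|h\|^2}\sum_i\frac{(h^{(i)})^3}{(Ah)^{(i)}}\longrightarrow-\Big(\frac1\beta+\frac1\gamma\Big)+\frac1\beta=-\frac1\gamma.\tag{14}$$
Moreover, $\chi(h)$ and $\chi(Ah)$ tend to 1. Because $z\perp V$, both $SD(h)$ and $SD(Ah)$ equal $1/\beta+O(\epsilon^2)$. Therefore
$$(I-SD(h)A)Ah=\epsilon y+O(\epsilon^2).\tag{15}$$

Now fix a small $\epsilon$ and let $\delta\to0$. Then $\chi(g_0)\to1$, so $\alpha_1=\alpha_0=\delta^{-1}(1+O(\delta^3))$. It follows that
$$g_1=-\delta h+O(\delta^2),\qquad g_2=Ah+O(\delta).$$
So iterations 2 and 3 also use (L), $\alpha_3\to SD(Ah)$, and $g_3$ tends to the left side of (15). By (2) and (3), $\hat\alpha_2$ tends to the left side of (14).

Since $(y,\beta,\gamma)$ is admissible, iteration 4 uses (N) and takes $\alpha_4=\hat\alpha_2<0$. Choosing first $\epsilon$ and then $\delta$ small enough proves (ii) and (iii). ∎

### 3.3 The parameter dichotomy

**Theorem 3 (Dichotomy).** *Let $0<\tau_1<1\le\tau_2$.*

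*(a) If $\tau_2^2(1-\tau_1)\ge1$, then branch (N) is never used, and ANGR2 converges $R$-linearly on every strongly convex quadratic.*

*(b) If $\tau_2^2(1-\tau_1)<1$, then for every $\Lambda>1$ there are a symmetric positive definite $A\in\mathbb R^{4\times4}$ and an initial gradient $g_0$ for which ANGR2 is well defined and*
$$\liminf_{k\to\infty}\|g_k\|^{1/k}\ge\Lambda.$$

*(c) In case (b), suppose also that $\tau_2=1$, or that $\tau_1\le4/5$ and $\tau_2<\sqrt2$. Then the conclusion holds on a nonempty open set of pairs $(A,g_0)$.*

*Proof.* (a) If $\chi(g_{k-1})<\tau_1$, then
$$\|g_k\|^2\ge\min_\alpha\|(I-\alpha A)g_{k-1}\|^2=(1-\chi(g_{k-1}))\|g_{k-1}\|^2>\tau_2^{-2}\|g_{k-1}\|^2.$$
So branch (S) is used. Theorem 2(i) gives the convergence.

For (b) and (c), take $\gamma_*$ so small that $G\ge2\Lambda^3$. Near the fixed state and $A_*$, all states are admissible and satisfy
$$\|y^+\|\ge\tfrac12G\|y\|,\qquad\|v\|\ge\|u\|\ge\sqrt{1-\tau_1}\,\|y\|.$$
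It therefore suffices to find runs whose states at $k=4,7,10,\dots$ stay near the fixed state.

(c) Here (8) holds for some $c<1/2$. If $\tau_2=1$, take $c$ small. In the other case, take any $c$ between $1-\tau_2^{-2}$ and $\min\{\tau_1,1/2\}$. We may then choose $R$ slightly above 2 in Lemma 2.

By (12), for small $\gamma_*$ the fixed state is attracting within $V$. For the remaining directions, note that $y^+=P(A)y$, where
$$P(\lambda)=(1-\lambda/\beta)(1+\lambda/\gamma)(1-MG(y)\lambda).$$
Whenever $A|_V=B$, this gives
$$\xi^+=P(A)\xi/P(1).\tag{16}$$
At $A_*$ the full Jacobian is thus block triangular, with additional eigenvalues $P(0)/P(1)=1/G$ and $P(\beta_*)/P(1)=0$.

In a suitable norm, the return map for $A_*$ therefore sends a small closed ball about the fixed state into its interior. The same holds for all symmetric $A$ in an open neighborhood $\mathcal A$ of $A_*$. Lemma 3 with $\zeta=0$ gives a positive definite problem whose run enters the interior of this ball. By Lemma 3(ii) and continuity, so do the runs for all nearby $(A,g_0)$.

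(b) In general the fixed state need not attract, so we select a run that converges to it. Choose $R\ne2$ and put $L=2\|J^{-1}\|$ and $\vartheta=2/G$. Take $\gamma_*$ so small that $L\vartheta\le1/2$, and that the return map $F$ within $V$ has a local inverse with Lipschitz constant $L$.

By smoothness and (16), for small $(\zeta,\xi)$ and for $A$ in a neighborhood $\mathcal A$ of $A_*$ with $A|_V=B$,
$$\zeta^+=F(\zeta)+H(\zeta,\xi,A),\qquad\|H\|\le L_1\|\xi\|,\qquad\|\xi^+\|\le\vartheta\|\xi\|$$
for some constant $L_1$. Put $D=2LL_1$ and apply Lemma 3 with $\nu$ small. Let $\mathcal K$ be the set of sequences $(\zeta,\zeta_0,\zeta_1,\dots)$ in $\mathbb R^3$ with
$$\|\zeta\|\le(D+1)\nu,\qquad\|\zeta_j\|\le D\nu\vartheta^j.$$
This set is convex, and compact in the supremum norm.

Given an element of $\mathcal K$, set $\xi_0=\xi_0(\zeta)$ and $\xi_{j+1}=\xi^+(\zeta_j,\xi_j,A_\zeta)$, so that $\|\xi_j\|\le\nu\vartheta^j$. Define
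$$\zeta'=\zeta-E(\zeta)+\zeta_0,\qquad\zeta_j'=F^{-1}\big(\zeta_{j+1}-H(\zeta_j,\xi_j,A_\zeta)\big).$$
Then $\|\zeta'\|\le(D+1)\nu$ and $\|\zeta_j'\|\le L(D\vartheta+L_1)\nu\vartheta^j\le D\nu\vartheta^j$. We have thus defined a continuous map of $\mathcal K$ into itself, and Schauder's theorem gives a fixed point.

At the fixed point, $E(\zeta)=\zeta_0$ and $(\zeta_j,\xi_j)_{j\ge0}$ is an orbit of the return map. This orbit is the sequence of states of ANGR2 on $(A_\zeta,g_{0,\zeta})$, and it stays within $O(\nu)$ of the fixed state. ∎

**Remark 1.** Part (c) covers every parameter pair in the unconstrained benchmarks of [8, Section 4], namely those with $\tau_2=1$ and the pairs $(0.7,1.2)$ and $(0.8,1.2)$. The theorem does not contradict the results of [8] for the exact $q_k$. Nor does it apply to Algorithm 1 of that paper, which clips the stepsize and uses a line search.

## 4 Random coordinates

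The examples above use specially chosen coordinates. We now rotate a given problem at random. Formula (2) is then dominated by the few components at which $g_k$ is accidentally small. The stepsizes depend on the rotation, so we need estimates that hold simultaneously for all vectors of the Krylov space.

### 4.1 Componentwise quotients in a random subspace

For a subspace $W\subset\mathbb R^n$ of dimension at least two, let
$$\Delta(W)=\sup\left|\frac1n\#\{i:\sqrt n\,(v^{(i)},w^{(i)})\in Q\}-\mathcal N(Q)\right|.$$
The supremum is over orthonormal $v,w\in W$ and products $Q$ of two intervals, and $\mathcal N$ is the standard Gaussian measure on $\mathbb R^2$. The next fact is familiar from projection pursuit; see [2].

**Lemma 4.** *If $W$ is uniformly distributed of dimension $d=o(n)$, then $\Delta(W)\to0$ in probability.*

*Proof.* Realize $W$ as the range of an $n\times d$ standard Gaussian matrix $X$. Then $\|X^TX/n-I\|\to0$ in probability [13, Theorem 4.6.1]. Intersections of four half-spaces in $\mathbb R^d$ form a class of VC dimension $O(d)$. Over this class, the expected maximal deviation of the empirical measure of the rows of $X$ from the Gaussian measure is $O(\sqrt{d/n})$ [13, Theorem 8.3.23].

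Write $\sqrt n\,v=Xa_1$ and $\sqrt n\,w=Xa_2$. The empirical frequency of $Q$ is then uniformly close to its measure under the centered Gaussian law with covariance $(a_i^Ta_j)$. This covariance tends to $I_2$ uniformly in $v,w$. ∎

**Lemma 5 (Near orthogonality).** *Let $u,v\in W$ be unit vectors with $\sin\angle(u,v)\ge s>0$, and suppose that $\Delta=\Delta(W)\le s/80$. Put $z^{(i)}=(u^{(i)})^2/v^{(i)}$, with the zero convention of (2). Then, for every unit vector $x\in W$,*
$$\|z\|\ge\frac{s^2}{160\sqrt\Delta},\qquad\frac{|x^Tz|}{\|z\|}\le2\Delta^{1/16}+\frac{160\Delta^{1/8}}{s^2}.$$

*Proof.* Write $u=v\cos\theta+w\sin\theta$ with $v,w$ orthonormal and $\sin\theta\geq s$. The rectangle $(0,40\Delta]\times[1,\infty)$ has Gaussian measure at least $2\Delta$. Hence at least $\Delta n$ indices satisfy $0<\sqrt n\,v^{(i)}\le40\Delta$ and $\sqrt n\,u^{(i)}\ge s/2$. Summing $(z^{(i)})^2$ over them gives the first bound.

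Put $\eta=\Delta^{1/4}$. Let $S$ consist of the indices with $\sqrt n\,|v^{(i)}|\le\eta$ or $n(u^{(i)})^2\ge1/\eta$. Then $|S|\le3\eta n$, and $|z^{(i)}|\le\eta^{-3/2}|u^{(i)}|$ outside $S$.

Let $Y$ be standard normal and $T>0$. Integrating distribution functions over $[0,T]$ gives
$$\frac1n\sum_i\min\{n(x^{(i)})^2,T\}\ge\mathbb E\min\{Y^2,T\}-T\Delta\ge1-\frac1T-T\Delta.$$
Since $\|x\|=1$, it follows that
$$\sum_{i\in S}(x^{(i)})^2\le\frac{T|S|}n+\frac1T+T\Delta\le4\eta T+\frac1T.$$
Take $T=1/(2\sqrt\eta)$. Splitting $x^Tz$ over $S$ and its complement gives $|x^Tz|\le2\eta^{1/4}\|z\|+\eta^{-3/2}$. The second bound now follows from the first. ∎

### 4.2 The limiting methods

**Theorem 4 (Recycling).** *Fix $\kappa\ge1$, $\epsilon>0$ and a sequence $K_n=o(n)$. Let $\bar A\in\mathbb R^{n\times n}$ be positive definite with condition number at most $\kappa$, and let $\bar g$ be a unit vector. Apply ANGM, ANGR1 or ANGR2 to $A=U\bar AU^T$ and $g_0=U\bar g$, where $U$ is a Haar distributed orthogonal matrix. With probability tending to one, uniformly in $\bar A$ and $\bar g$, the following hold for all $1\le k\le K_n$ before termination.*

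*(i) $\hat\alpha_k>0$. In particular, (7) holds up to iteration $K_n$ if $\tau_2>1$.*

*(ii) If $\sin\angle(g_{k-1},g_k)\ge\epsilon$, then*
$$\left|\frac{\hat\alpha_k}{\alpha_{k-1}}-1\right|\le\epsilon,\qquad\left|\frac{\tilde\alpha_{k+1}}{\min\{\alpha_{k-1},MG(g_{k+1})\}}-1\right|\le\epsilon.$$

*Proof.* Choose a subspace $\bar W$ of dimension $K_n+3$ containing $\bar g,\bar A\bar g,\dots,\bar A^{K_n+2}\bar g$, and put $W=U\bar W$. Whatever the stepsizes, $W$ contains $g_j$ and $Ag_j$ for $j\le K_n+1$. By Lemma 4, it suffices to prove the assertions when $\Delta(W)$ is small in terms of $\kappa$ and $\epsilon$.

We argue by induction on $k$. Put $u=g_{k-1}$, $v=g_k$, $q=q_k$ and $\alpha=\alpha_{k-1}$, scaled so that $\|u\|=1$. Let $\theta=\angle(u,v)$ and $\ell=\|v\|$. The induction hypothesis and (6) give $0<\alpha\le1/\lambda_1$, so $\ell\le\kappa$.

Suppose first that $\sin\theta\ge s:=\min\{\epsilon,(2\kappa)^{-1/2}\}$. By Lemma 5, as $\Delta(W)\to0$, we have $\|q\|\to\infty$ and $\cos\angle(q,x)\to0$, uniformly over nonzero $x\in W$. Therefore
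$$|\hat\alpha_k/\alpha-1|\le1/\|q-u\|\to0,\qquad\varrho_{k+1}\to0.$$
Together with (6), this proves (i) and (ii) in this case.

It remains to prove $q^T(q-u)>0$ when $\sin^2\theta\le1/(2\kappa)$. For each component,
$$q^{(i)}(q^{(i)}-u^{(i)})\ge v^{(i)}(u^{(i)}-v^{(i)}).$$
Indeed, both sides vanish if $v^{(i)}=0$. Otherwise their difference is $(u^{(i)}-v^{(i)})((u^{(i)})^3-(v^{(i)})^3)/(v^{(i)})^2\geq 0$. If $\alpha<1/\lambda_n$, summing gives $q^T(q-u)\ge\alpha u^TA(I-\alpha A)u>0$.

If $\alpha\ge1/\lambda_n$, then $\ell\cos\theta=u^Tv\le1-1/\kappa$. We claim that
$$\ell(1+\cos\theta)<2\cos^2\theta.\tag{17}$$
For $\cos\theta>0$, this follows from $\cos^3\theta\ge1-3/(4\kappa)>\ell\cos\theta$. For $\cos\theta<0$, the left side is at most $\kappa\sin^2\theta\le1/2$, while the right side is at least 1.

By the Cauchy–Schwarz inequality, $q^Tv=\sum_{v^{(i)}\ne0}(u^{(i)})^2\ge\cos^2\theta$. So (17) gives $(q-u/2)^Tv>\ell/2$. Hence
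$$q^T(q-u)=\|q-u/2\|^2-1/4>0.$$
This completes the induction, and (7) follows from Theorem 2(i). ∎

Thus ANGR1 and ANGR2 both approach the rotation invariant method whose branch (N) is
$$\alpha_k=\min\{\alpha_k^{BB2},\ \alpha_{k-3}\}.\tag{18}$$

**Corollary 2.** *In Theorem 4, suppose that the spectra lie in $[1,\kappa]$, and that the spectral measures of $\bar A$ at $\bar g$ converge weakly to a measure $\mu$ with infinite support. Run method (18), with the same start-up rule, for multiplication by $\lambda$ on $L^2(\mu)$ and $g_0=1$. If none of its tests up to iteration $k$ is an equality, then the stepsizes $\alpha_k$ of ANGR1 and ANGR2 converge in probability to its $k$-th stepsize.*

*Proof.* We use induction on $k$. Each inner product $g_i^TA^jg_l$ is the integral, against the spectral measure, of a polynomial whose coefficients depend continuously on earlier stepsizes. So these inner products converge, and the branches agree with probability tending to one. Since $\mu$ has infinite support, consecutive limiting gradients are linearly independent. Theorem 4(ii), with arbitrarily small $\epsilon$, identifies the limit in branch (N) as (18). ∎

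**Remark 2.** Rule (18) does not involve $q_k$. It resembles the ABBmin rule of Frassoldati, Zanni and Zanghirati [6], which also reuses earlier short stepsizes. Experiments on diagonal matrices and on large random rotations of the same matrices therefore test different methods.

## 5 Conclusions

We have determined how the componentwise implementation of the accelerated BB method depends on coordinates. Subject to the secant equation, its basic stepsize ranges over exactly the interval (5), which can contain negative numbers once $\kappa>9$. ANGR2 can diverge for every choice of parameters that allows the new stepsize to be used. When $\tau_2>1$, a sign test restores $R$-linear convergence of all three methods. In random coordinates of high dimension, ANGR1 and ANGR2 reduce to the simple rule (18).

The number 9 is sharp for the positivity of $\hat\alpha_k$; we do not claim that it is the threshold for divergence. We also leave open whether ANGM and ANGR1 can diverge.
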